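# Near-Optimal Actuator Placement via $L_\infty$ Loss for Elastic Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Two fuselage sections can be joined once a few actuators have reduced the maximum gap between them. Du, Cao, Hunt, Huo and Shi select these actuators by $\ell_1$-penalized $\ell_\infty$ regression and analyze the method under a restricted eigenvalue condition. Elastic structures violate that condition, and the analysis does not compare the selected placement with the best one. We make this comparison for a class of *elastic designs*, which includes rings and periodic plates of variable stiffness as well as nonlocal edge models.

Suppose that some $M$ of the $n$ candidate actuators can reduce the gap to $\delta$. We prove that every solution of the convex program at tolerance $\delta$ can be pruned, by linear programming, to $O_\varepsilon(M\log(2n/M))$ actuators that achieve the gap $(1+\varepsilon)\delta$. Their total force is at most that of any control with gap $\delta$. Nothing is assumed about the incoming shapes, or about the spacing, signs or sizes of the optimal forces. An explicit example shows that the logarithm is necessary for the shape computed by the program. Under uniform measurement noise, the same program attains the minimax estimation and prediction errors up to a constant, with no logarithmic factor.

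## 1 Introduction

Large composite parts do not arrive in exactly their design shape. Before two fuselage sections are joined, actuators push on their rims until the largest gap is within tolerance. Actuators are limited in number, and large forces can damage the part. The engineer therefore wants a small maximum gap, few actuators and a small total force at the same time.

Choosing the positions is a combinatorial problem that has long been treated by heuristics [2]. Du et al. [1] proposed a convex method: minimize the maximum gap plus an $\ell_1$ penalty on the forces, and place actuators on the support of the solution. Similar costs are used to place devices in the control of elliptic equations [3, 4]. The theory of the method has two limitations.

1. It does not say how far the selected placement is from the best one.
2. Its error bounds require a restricted eigenvalue (RE) condition. Neighboring actuators have almost the same effect on an elastic body, and for a thin ring the RE constant is $O(n^{-4})$; see Section 5.1.

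General results give little reason for optimism. For arbitrary matrices, the sparsest solution is hard to approximate within any polylogarithmic factor [5]. Even for highly structured matrices from control theory, $\ell_1$ minimization can miss it [6].

This paper removes both limitations for elastic designs. Theorem 3.4 shows that the convex program, followed by a pruning step, is within a logarithmic factor of the optimal number of actuators for every incoming shape. Theorem 5.1 gives a matching lower bound. Theorem 3.5 shows that the program is minimax rate optimal under uniform noise.

The upper bounds rest on one observation. An $\ell_\infty$ constraint is a separate constraint at each point, so two admissible shapes can be blended with a weight that varies in space. Elasticity makes the blend cheap in force. Hence the shape of least total force uses nearly the least force in *every region* (Theorem 3.3). This local property replaces the RE condition.

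### 1.1 Notations

Positions form the periodic lattice $\Omega=(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$. A fuselage interface has $d=1$. Vectors are functions on $\Omega$, and their products are pointwise. We write $|x-t|$ for the periodic sup-distance, $B(x,r)$ for the closed ball, and $\beta_S$ for the restriction of $\beta$ to $S$.

The symbol $\nabla^i w$ denotes all forward differences of $w$ of order $i$, and its norm is the sum of their norms. For an exponent $\alpha>d$ we put
$$\gamma=\alpha-d,\qquad q=\lfloor\alpha\rfloor+1,\qquad \|w\|_{(r)}=\sum_{i=0}^q r^i\|\nabla^iw\|_1,$$
and we assume $N\ge 8q$. A *dyadic* number is one of $1,2,4,\dots$ not exceeding $N$. For a matrix $K$ and a vector $\phi$, let $[K,\phi]w=K(\phi w)-\phi Kw$.

The constants $C,c>0$ depend only on $d$, $\alpha$ and the constants in the stated assumptions. They never depend on $N$, $M$ or the data.

### 1.2 Outline

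Section 2 describes the physical model and related statistical work. Section 3 states the main results, and Section 4 gives the algorithm. Section 5 studies a thin ring, and Section 6 concludes. The proofs are in the Appendix.

## 2 Physical model

In the linear model of [1], fuselage $i$ has an initial deviation $\psi_i$, a displacement matrix $U_i$ and a force vector $F_i$. The gap after control is $\psi_2+U_2F_2-\psi_1-U_1F_1$.

As in the case study of [1], we take $U_1=U_2=X$. Then only $\beta=F_1-F_2$ matters, and dividing $\beta$ between the two bodies saves neither force nor actuators. With $Y=\psi_2-\psi_1$, the method of [1] is
$$\min_\beta\ \|Y-X\beta\|_\infty+\lambda\|\beta\|_1. \tag{1}$$
We consider one gap component at each point of $\Omega$, and every point is a candidate actuator position. Thus $X$ is square. Its inverse $K=X^{-1}$ is the stiffness matrix, which gives the forces needed to hold a prescribed displacement.

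Two lines of statistical work are close to this problem. The first concerns the $\ell_\infty$ loss. Yi and Neykov [7] obtained fast rates for (1) under uniform noise, for well-conditioned random designs. The closest result in spirit is the taut string theorem of Davies and Kovac [8]: the string pulled tight in a sup-norm tube has a derivative with the fewest local extremes. That theorem is specific to one-dimensional operators of second order.

The second line concerns coherent designs. The basic guarantees for convex super-resolution assume separated sources [9] or positive sources [10]. Fast rates for least squares trend filtering involve the spacing of the knots and logarithmic factors [11, 12]. Kelner et al. [13] handle certain ill-conditioned designs by changing the penalty.

For a uniform beam, piecewise polynomial approximation [14] with repeated knots comes within a constant factor of the optimal number of loads. It gives no control of the forces and does not apply to plates or nonlocal operators. To our knowledge, no earlier result compares the solution of (1) on an elastic structure with the optimal placement.

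## 3 Theoretical Results

### 3.1 Model in statistical language

For a tolerance $\delta>0$, call $\beta$ *feasible* if $\|Y-X\beta\|_\infty\le\delta$. Throughout, $\hat\beta$ denotes an arbitrary solution of
$$\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad \|Y-X\beta\|_\infty\le\delta. \tag{2}$$
Every solution of (1) solves (2) with $\delta$ equal to its own gap. By linear programming duality, every nonzero solution of (2) solves (1) for some $\lambda>0$.

In Theorems 3.3 and 3.4, $Y$ is arbitrary. In Theorem 3.5, it follows the linear model $Y=X\beta^*+\xi$ with a sparse $\beta^*$.

### 3.2 Main results

#### 3.2.1 Elastic design assumption

**Assumption 3.1.** There are constants $\alpha>d$ and $A$ such that $X$ and $K=X^{-1}$ satisfy the following.

- **(E1)** $\|Kw\|_1\le A\,r^{-\alpha}\|w\|_{(r)}$ for all $w$ and all $1\le r\le N$.
- **(E2)** $|K(x,t)|\le A(1+|x-t|)^{-d-\alpha}$.
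- **(E3)** $X=\sum_{r\text{ dyadic}}X_r$, where for $0\le i,j\le q$,
$$|\nabla_x^i\nabla_t^jX_r(x,t)|\le A\,r^{\gamma-i-j}\,(1+|x-t|/r)^{-d-1}.$$

Condition (E1) says that a displacement of wavelength $r$ needs forces of relative size $r^{-\alpha}$. Condition (E2) says that distant points interact weakly through the stiffness. Condition (E3) says that the response to a point load is smooth away from the load. The unit of force is chosen so that the entries of $K$ are bounded, which does not affect the placement.

The assumption holds for standard models of structures.

**Proposition 3.2.** *Assumption 3.1 holds, with $A$ independent of $N$, in each of the following cases.*

*(a) Uniform, possibly nonlocal, structures. The matrix $X$ is circulant with eigenvalues $g(2\pi j/N)$, $j\in\Omega$. Here $g$ is smooth, even and $2\pi$-periodic, and on $[-\pi,\pi]^d$,*
$$g(\theta)\ge c\langle\theta\rangle^{-\alpha},\qquad |\partial^\nu g(\theta)|\le C_\nu\langle\theta\rangle^{-\alpha-|\nu|}\ \text{ for all }\nu,\qquad \langle\theta\rangle=N^{-1}+|\theta|.$$

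*(b) Structures of variable stiffness. Here $\alpha=2k>d$ and*
$$K=\sum_{|\mu|,|\nu|\le k}N^{|\mu|+|\nu|-2k}\,(\nabla^\mu)^\top a_{\mu\nu}(\cdot/N)\,\nabla^\nu,$$
*where $\mu,\nu$ are multi-indices, the $a_{\mu\nu}=a_{\nu\mu}$ are fixed smooth $1$-periodic functions, and $\langle u,Ku\rangle\ge c(\|\nabla^ku\|_2^2+N^{-2k}\|u\|_2^2)$.*

Case (b) with $k=2$ covers elastically supported rings ($d=1$) and anisotropic periodic plates ($d=2$).

Case (a) covers the exact displacement matrix of a uniform continuous structure at equally spaced points. If Fourier mode $m$ has compliance $G(m)$, then
$$g(\theta)=N^\alpha\sum_{l\in\mathbb Z^d}G(N\theta/2\pi+Nl).$$
For $b>0$, one example is the supported thin ring, $G(m)=((m^2-1)^2+b)^{-1}$. Another is the nonlocal model $G(m)=(m^2+b)^{-3/2}$, whose order $\alpha=3$ is that of the free edge of a thin plate.

#### 3.2.2 Upper-bound on the number of actuators

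The first theorem says that minimizing the total force also nearly minimizes the force in each region.

**Theorem 3.3.** *Under Assumption 3.1, for every feasible $\beta$, every $z\in\Omega$ and every $1\le r\le N/8$,*
$$\|\hat\beta_{B(z,r)}\|_1\le C\|\beta_{B(z,2r)}\|_1+C\delta\,r^{-\gamma}.$$

The quantity $\delta r^{-\gamma}$ is the force scale of a bump of height $\delta$ and width $r$. So wherever some feasible control uses no actuator, $\hat\beta$ spends no more than a bounded number of such bumps would. This leads to the main result.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $0<\varepsilon\le1$ and $1\le M\le n$. Suppose that some feasible vector has at most $M$ nonzero entries. Starting from any solution $\hat\beta$ of (2), Algorithm 1 returns a vector $\tilde\beta$ with $\operatorname{supp}\tilde\beta\subseteq\operatorname{supp}\hat\beta$ and*
$$|\operatorname{supp}\tilde\beta|\le C\varepsilon^{-d/\alpha}M\log\frac{2n}{M},\qquad \|X(\tilde\beta-\hat\beta)\|_\infty\le\varepsilon\delta,\qquad \|\tilde\beta\|_1=\|\hat\beta\|_1 .$$
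*In particular, the maximum gap of $\tilde\beta$ is at most $(1+\varepsilon)\delta$, and its total force is at most that of every feasible control.*

The algorithm does not need to know $M$. The optimal actuators may be adjacent and may apply arbitrarily large opposing forces. For a ring, the dependence on the accuracy is $\varepsilon^{-1/4}$.

#### 3.2.3 Estimation and prediction errors

**Theorem 3.5.** *Let Assumption 3.1 hold, and let $Y=X\beta^*+\xi$, where $|\operatorname{supp}\beta^*|\le M$ and $1\le M\le n$. Suppose that the $\xi_x$ are independent, $|\xi_x|\le a$, and for some $c_0>0$,*
$$\mathbb P\{\xi_x\ge a(1-s)\}\ge c_0s,\qquad \mathbb P\{\xi_x\le -a(1-s)\}\ge c_0s\qquad(0\le s\le1).$$
*Then every solution of (2) with $\delta=a$ satisfies*
$$\mathbb E\|X(\hat\beta-\beta^*)\|_2^2\le Ca^2M,\qquad \mathbb E\|\hat\beta-\beta^*\|_2^2\le Ca^2M .$$
*If the noise is uniform on $[-a,a]$ and $M\ge2q+2$, then for either loss every estimator has risk at least $ca^2M$ at some $M$-sparse $\beta^*$.*

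The root mean square prediction error is therefore $O(a\sqrt{M/n})$. No RE or spacing condition is needed, and there is no logarithmic factor. The noise condition is stronger than the sub-Gaussian condition in [1].

## 4 Algorithm

The algorithm divides the structure into cells that are small where $\hat\beta$ is large. It then replaces the load in each cell by a statically equivalent one. The stopping rule for the cells follows Birman and Solomyak [15], and the replacement uses Carathéodory's theorem. DeVore and Ron [16] use related moment conditions to approximate smooth functions by shifts of a kernel.

**Algorithm 1.** Input: $X$, $Y$, $\delta$, $\varepsilon$.

1. Solve (2) for $\hat\beta$, and set $\tau=\varepsilon\delta$.
2. For each $x$, let $R(x)$ be the largest integer $r\in[1,N]$ with $r^\gamma\|\hat\beta_{B(x,r)}\|_1\le\tau$. If there is none, set $R(x)=1$.
3. While unassigned points remain, choose one, $z_i$, with the largest value $R_i=R(z_i)$. Assign all unassigned points of $B(z_i,R_i/4)$ to the cell $Q_i$.
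4. Consider the vectors $\beta$ that vanish outside $\operatorname{supp}\hat\beta$, have $\beta_t\hat\beta_t\ge0$ for all $t$, and satisfy for every cell
$$\|\beta_{Q_i}\|_1=\|\hat\beta_{Q_i}\|_1,\qquad \sum_{t\in Q_i}(t-z_i)^\nu(\beta_t-\hat\beta_t)=0\ \ (|\nu|<q),\qquad (X\beta)(z_i)=(X\hat\beta)(z_i).$$
Let $\tilde\beta$ be a vertex of this polytope.
5. If $\|X(\tilde\beta-\hat\beta)\|_\infty\le\varepsilon\delta$, return $\tilde\beta$. Otherwise halve $\tau$ and go to Step 2.

The constraints in Step 4 are linear because the signs are fixed. The last constraint prevents errors from different scales from accumulating at one point.

**Proposition 4.1.** *Under (E3), Steps 2–4 give $\|X(\tilde\beta-\hat\beta)\|_\infty\le C\tau$. The number of nonzero entries of $\tilde\beta$ is at most $C$ times the number of cells.*

The algorithm therefore solves a bounded number of linear programs and stops with $\tau\ge c\varepsilon\delta$. One may then refit on $\operatorname{supp}\tilde\beta$, as in [1]. Refitting cannot increase the gap, though it may increase the force.

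## 5 Case study

### 5.1 Setting

We examine an exactly solvable thin ring. Let $d=1$, let $\Delta$ be the central second difference, and let $\Pi$ replace a vector by its mean. Put
$$K=\Delta^2+N^{-4}\Pi. \tag{3}$$
Its eigenvalues are given by $(2-2\cos\theta)^2+N^{-4}\chi(N\theta)$, where $\chi\ge0$ is an even smooth bump that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Proposition 3.2(a) thus applies with $\alpha=4$.

By Parseval's identity, $\|Xe_t\|_2^2\asymp n^7$ and $\|X\Delta e_t\|_2^2\asymp n^3$. The vector $\Delta e_t$ lies in the RE cone of every support containing $t$. After the columns are normalized, the RE constant is therefore $O(n^{-4})$ for every nonempty support.

### 5.2 Results of the method

The pruning step cannot be omitted. Take $Y\equiv1$ and $0<\delta<1$. Every feasible $\beta$ has
$$\|\beta\|_1\ge N^{-4}\sum_x(X\beta)(x)\ge N^{-3}(1-\delta),$$
with equality only when $X\beta\equiv1-\delta$. So the unique solution uses all $n$ actuators, at every tolerance $\delta<1$. In contrast, Step 2 gives $R\ge c\tau^{1/4}N$, and Algorithm 1 returns $O((\varepsilon\delta)^{-1/4})$ actuators for every $n$.

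The logarithm in Theorem 3.4 cannot be omitted either.

**Theorem 5.1.** *For the ring (3) and any $52\le M\le cn$, there are $Y$ and $\delta$ with the following properties.*

1. *Some vector with at most $M$ nonzero entries has maximum gap at most $\delta/3$.*
2. *If $\hat\beta$ solves (2) and $\|X(\beta-\hat\beta)\|_\infty\le\delta/2$, then $|\operatorname{supp}\beta|\ge cM\log(n/M)$.*

In this example the least-force shape oscillates once in every octave of distance from a defect. The construction is self-similar, like the chattering solutions of optimal control theory [17].

### 5.3 Discussions

The proofs of Theorems 3.3 and 3.4 also allow the diagonal gap weights of [1], provided these are bounded above and below. Theorem 5.1 concerns the shape computed by (2), and it does not exclude a smaller count by a different method.

The results do not cover the full finite element model of [1]. That model has fixtures, two gap components, and fewer candidate positions than measurement points. Our constants are also not explicit enough to give a numerical guarantee for its 18 actuators.

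## 6 Conclusions

On elastic designs, $\ell_1$-penalized $\ell_\infty$ shape control succeeds because a least-force shape is nearly least-force in every region. After pruning, it attains the tolerance up to a factor $1+\varepsilon$, uses no more force than any feasible control, and exceeds the optimal number of actuators by at most a logarithmic factor. That factor is sharp for the computed shape. Under uniform noise, the unpruned estimator is minimax rate optimal.

## Appendix

## A Proofs in Sections 3 and 4

We use three elementary facts about differences, for $p\in\{1,2,\infty\}$ and $1\le r\le N$.

- **(F1)** $\|\nabla^iw\|_p\le C_m\|w\|_p^{1-i/m}\|\nabla^mw\|_p^{i/m}$ for $0\le i\le m$.
- **(F2)** $\|w\|_\infty\le Cr^{-d/p}\sum_{i\le d}r^i\|\nabla^iw\|_p$.
- **(F3)** On a ball of radius $r\le N/4$, $w$ is within $Cr^q\max|\nabla^qw|$ of a polynomial of degree less than $q$, where the maximum is over the ball.

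For (F1), optimize the inequality $h\|\nabla w\|_p\le C(\|w\|_p+h^2\|\nabla^2w\|_p)$ over integers $h\ge1$, and iterate. For (F2), compare a value with an average in each coordinate in turn. Fact (F3) follows from Newton's formula.

A function $\phi$ is *$\ell$-smooth* if $0\le\phi\le1$ and $|\nabla^i\phi|\le C_i\ell^{-i}$ for all $i\ge1$. We put $\kappa=\min\{1,\gamma/2\}$.

### A.1 Proof of Proposition 3.2

**(a)** Suppose that a periodic multiplier $m$ is supported in $|\theta|\le C/r$ and satisfies $|\partial^\nu m|\le C_\nu Dr^{|\nu|}$. Integration by parts and periodization show that its circulant matrix has entries at most
$$C_bDr^{-d}(1+|x-t|/r)^{-b}\quad\text{for every } b>d. \tag{4}$$

Take a smooth dyadic partition of unity $\sum_r\psi_r=1$. On the support of $\psi_r$ we have $\langle\theta\rangle\asymp1/r$, and also $|\theta|\asymp 1/r$ unless $r$ is the largest scale. A difference multiplies the symbol by $e^{\pm i\theta_l}-1$, which is $O(1/r)$ there. Applying (4) to $\psi_rg$ and these multiples gives (E3).

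The symbol $1/g$ satisfies $|\partial^\nu(1/g)|\le C_\nu\langle\theta\rangle^{\alpha-|\nu|}$. Let $K_r$ have symbol $\psi_r/g$. Summing (4), with $D=r^{-\alpha}$ and $b>d+\alpha$, gives (E2). It also shows that $\|K_rw\|_1\le Cr^{-\alpha}\|w\|_1$.

Except at the largest scale, write
$$\frac{\psi_r}{g}=\sum_{l=1}^d m_l\,(e^{i\theta_l}-1)^q,\qquad m_l=\frac{\psi_r\,(e^{-i\theta_l}-1)^q}{g\sum_j|e^{i\theta_j}-1|^{2q}} .$$
Then (4) gives $\|K_rw\|_1\le Cr^{q-\alpha}\|\nabla^qw\|_1$. To obtain (E1) at scale $s$, use this bound for $r<s/2$ and the previous bound for the other scales.

**(b)** Conditions (E1) and (E2) follow from the Leibniz rule and the bounded range of $K$. For (E3) we estimate the kernel of $P_s=e^{-sK}$.

*Smoothness.* Put $|u|_m=\sum_{i\le m}N^{i-m}\|\nabla^iu\|_2$ for $m\ge0$, and $|u|_m=N^{-m}\|u\|_2$ for $m<0$. Coercivity and (F1) give $|u|_k\le C|Ku|_{-k}$.

Now apply coercivity to $Du$, where $D$ is a difference of order $j\ge1$. Each difference falling on a coefficient contributes a factor $O(1/N)$. After summation by parts,
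$$|Du|_k^2\le C|u|_{k+j}\big(|Ku|_{j-k}+N^{-1}|u|_{k+j-1}\big).$$
Induction gives $|u|_{k+j}\le C_j|Ku|_{j-k}$, and hence $\|\nabla^{2km}u\|_2\le C_m\|K^mu\|_2$.

Let $s\le N^{2k}$ and $r=\max\{1,s^{1/2k}\}$. The spectral theorem, (F1) and (F2) give $\|\nabla^iP_{s/2}\|_{2\to\infty}\le C_ir^{-d/2-i}$. Since $P_s=P_{s/2}P_{s/2}^\top$,
$$|\nabla_x^i\nabla_t^jP_s(x,t)|\le C_{ij}\,r^{-d-i-j}. \tag{5}$$

*Decay.* We use Davies' method [18]. Let $\psi$ be $|\cdot-t|/r$ smoothed at scale $r$, so that $|\nabla^i\psi|\le C_ir^{-i}$ for $i\ge1$. By the Leibniz rule, (F1) and Young's inequality,
$$\langle u,e^\psi Ke^{-\psi}u\rangle\ge\langle u,Ku\rangle-C\!\!\sum_{i,j\le k,\ i+j<2k}\!\!r^{i+j-2k}\|\nabla^iu\|_2\|\nabla^ju\|_2\ge-Cr^{-2k}\|u\|_2^2 .$$
Hence $\|e^\psi P_se^{-\psi}\|_{2\to2}\le C$. Average $P_s$ over $B(x,\theta r)\times B(t,\theta r)$, where $0<\theta\le1$, and use (5). This gives
$$|P_s(x,t)|\le Cr^{-d}\big(\theta^{-d}e^{-|x-t|/r}+\theta\big).$$
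Optimizing over $\theta$ gives $|P_s(x,t)|\le Cr^{-d}e^{-c|x-t|/r}$. Apply (F1) to $P_s$ times an $r$-smooth bump around $(x,t)$. It follows that (5) holds with an additional factor $e^{-c|x-t|/r}$ for $i,j\le q$.

For $s>N^{2k}$, coercivity gives (5) with $r=N$ and an additional factor $e^{-csN^{-2k}}$. Finally, split $X=\int_0^\infty P_s\,ds$ into the ranges $(r/2)^{2k}<s\le r^{2k}$, extending the first range to $0$ and the last to $\infty$. This proves (E3). ∎

### A.2 Proof of Theorem 3.3

For $w=Xf$ and $1\le s\le N$, put $w_{>s}=\sum_{r>s}X_rf$. By (E3), $\|\nabla^iX_rf\|_1\le Cr^{\alpha-i}\|f\|_1$. Summing geometric series gives
$$\|w_{>s}\|_1\le\|w\|_1+Cs^\alpha\|f\|_1,\qquad \|\nabla^qw_{>s}\|_1\le Cs^{\alpha-q}\|f\|_1.$$
With (F1), we obtain
$$\|X_rf\|_{(r)}\le Cr^\alpha\|f\|_1,\qquad \|w_{>s}\|_{(s)}\le C(\|w\|_1+s^\alpha\|f\|_1). \tag{6}$$

**Lemma A.1.** *If $\phi$ is $\ell$-smooth with $0<\ell\le N$, then for every $0<\eta<1$ and every $w$,*
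$$\|[K,\phi]w\|_1\le\eta\|Kw\|_1+C_\eta\ell^{-\alpha}\|w\|_1 .$$

*Proof.* We first show that, for $1\le r\le\ell$,
$$\|[K,\phi]w\|_1\le C\,r^{1-\alpha}\ell^{-1}\|w\|_{(r)}. \tag{7}$$
Use an $r$-smooth partition of unity of bounded overlap to write $w=\sum_iw_i$. Here $w_i$ is supported in a ball $B(z_i,2r)$, and $\sum_i\|w_i\|_{(r)}\le C\|w\|_{(r)}$. With $\phi_i=\phi-\phi(z_i)$,
$$[K,\phi]w_i=K(\phi_iw_i)-\phi_iKw_i,\qquad |\phi_i(x)|\le C|x-z_i|/\ell .$$
The Leibniz rule gives $\|\phi_iw_i\|_{(r)}\le C(r/\ell)\|w_i\|_{(r)}$. So (E1) bounds the first term, and the part of the second term inside $B(z_i,4r)$, by $Cr^{1-\alpha}\ell^{-1}\|w_i\|_{(r)}$. Since $\alpha>1$, condition (E2) bounds the remaining part by
$$C\ell^{-1}\|w_i\|_1\sum_{|x-z_i|>4r}|x-z_i|^{1-d-\alpha}\le Cr^{1-\alpha}\ell^{-1}\|w_i\|_1 .$$
Summing over $i$ proves (7).

Now let $f=Kw$ and $1\le s\le\ell$. Apply (7) to each $X_rf$ with $r\le s$, and to $w_{>s}$ at scale $s$. By (6),
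$$\|[K,\phi]w\|_1\le C(s/\ell)\big(\|f\|_1+s^{-\alpha}\|w\|_1\big).$$
Choose $s=c\eta\ell$. If this is less than $1$, then $\ell\le C/\eta$, and the bound $\|[K,\phi]w\|_1\le C\|w\|_1$ from (E2) suffices. ∎

We now prove a stronger form of the theorem. Put
$$v=X(\hat\beta-\beta),\qquad b=\|\beta_{B(z,2r)}\|_1,\qquad V=r^{-d}\sum_t|v(t)|(1+|t-z|/r)^{-d-\alpha}.$$
We claim that there is $0\le\phi_0\le1$, equal to $1$ on $B(z,r)$ and supported in $B(z,2r)$, such that
$$\|\phi_0\hat\beta\|_1+\|K(\phi_0v)\|_1\le C(b+r^{-\gamma}V). \tag{8}$$
Since $\|v\|_\infty\le2\delta$, we have $V\le C\delta$, so (8) implies the theorem.

*Blending.* Let $0\le\phi\le1$ be supported in $B(z,2r)$, and define
$$\beta'=\hat\beta-K(\phi v)=(1-\phi)\hat\beta+\phi\beta-[K,\phi]v .$$
Then $X\beta'=(1-\phi)X\hat\beta+\phi X\beta$. At every point this is a convex combination of two values within $\delta$ of $Y$, so $\beta'$ is feasible. The inequality $\|\hat\beta\|_1\le\|\beta'\|_1$ gives
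$$\|\phi\hat\beta\|_1\le b+\|[K,\phi]v\|_1.$$
Since $K(\phi v)=\phi\hat\beta-\phi\beta+[K,\phi]v$, it follows that
$$\|\phi\hat\beta\|_1+\|K(\phi v)\|_1\le3b+3\|[K,\phi]v\|_1. \tag{9}$$

*Iteration.* We absorb the last term using nested cutoffs, a standard device in regularity theory [19]. For $k\ge0$ let $\ell_k=2^{-k}r$ and $r_k=2r-\ell_k$. Choose an $\ell_k$-smooth $\phi_k$ that equals $1$ on $B(z,r_k)$ and vanishes outside $B(z,r_k+\ell_k/4)$. Let $a_k$ be the left side of (9) for $\phi_k$.

The supports of $\phi_k$ and $1-\phi_{k+1}$ are at least $\ell_k/4$ apart, so
$$[K,\phi_k]v=[K,\phi_k](\phi_{k+1}v)-\phi_kK\big((1-\phi_{k+1})v\big).$$
By Lemma A.1, the first term has $\ell_1$ norm at most $\eta a_{k+1}+C_\eta\ell_k^{-\alpha}r^dV$. By (E2), the second has $\ell_1$ norm at most
$$C\ell_k^{-\alpha}\sum_{|t-z|\le4r}|v(t)|+Cr^d\sum_{|t-z|>4r}|v(t)|\,|t-z|^{-d-\alpha}\le C\ell_k^{-\alpha}r^dV .$$
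Taking $3\eta=2^{-\alpha-1}$ in these bounds, (9) becomes
$$a_k\le2^{-\alpha-1}a_{k+1}+3b+C2^{k\alpha}r^{-\gamma}V .$$
The sequence $a_k$ is bounded because $\Omega$ is finite. Iterating from $k=0$ gives a convergent geometric series and proves (8). ∎

### A.3 Proof of Proposition 4.1

The polytope in Step 4 is bounded and contains $\hat\beta$. A vertex has no more nonzero entries than there are equality constraints, and there are at most $C$ of these per cell.

The inclusion $B(x',r-|x-x'|)\subseteq B(x,r)$ shows that $R$ is $1$-Lipschitz. Step 3 ensures that
$$|z_i-z_j|>\max\{R_i,R_j\}/4\qquad(i\ne j). \tag{10}$$

Let $f=\tilde\beta-\hat\beta$, and let $f_i$ be its restriction to $Q_i$. If $R_i<4$, then $Q_i$ is one point and $f_i=0$. Otherwise $\|f_i\|_1\le2\tau R_i^{-\gamma}$, and $f_i$ annihilates polynomials of degree less than $q$.

Fix a point $x$, and denote the center and radius of its cell by $z_0$ and $R_0$. For dyadic $r$ and $L$, put
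$$F_{r,L}=\sum_{i:\,L\le R_i<2L}X_rf_i,\qquad s=\max\{r,L\}.$$
Let $x'\in B(z_0,R_0/4)$ and $e\in\{0,1\}$. By (E3) and (F3), each term of this sum satisfies
$$|\nabla^eX_rf_i(x')|\le C\tau\,r^{-e}(r/L)^\gamma\min\{1,(L/r)^q\}\,(1+|x'-z_i|/s)^{-d-1}.$$

The centers in the sum are $L/4$-separated by (10). If $s\le R_0/8$, they also satisfy $|x'-z_i|\ge R(x')-R_i\ge R_0/2$. In all cases,
$$\sum_i(1+|x'-z_i|/s)^{-d-1}\le C(s/L)^d\min\{1,s/R_0\}.$$
Use $e=0$ when $r\le R_0$. When $r>R_0$, use $e=1$ along a path from $z_0$ to $x$. This gives
$$|F_{r,L}(x)-F_{r,L}(z_0)|\le C\tau\min\{(r/L)^\gamma,(L/r)^{q-\alpha}\}\,\min\{1,R_0/r\}\,\min\{1,s/R_0\}.$$

We have $\min\{1,R_0/r\}\le(s/r)^\kappa\min\{1,R_0/s\}^\kappa$. Since $\kappa<\gamma$ and $q>\alpha$, the sum over all pairs $(r,L)$ with a given $s$ is at most $C\tau\min\{s/R_0,R_0/s\}^\kappa$. Summing over dyadic $s$ gives $|Xf(x)-Xf(z_0)|\le C\tau$. Finally, $Xf(z_0)=0$ by Step 4. ∎

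### A.4 Proof of Theorem 3.4

The claims on the support inclusion, the displacement and the total force hold by construction. By Proposition 4.1, it remains to count the cells when $\tau\ge c\varepsilon\delta$.

Let $S$ be a set of exactly $M$ points that contains the support of a feasible vector. Put $\rho(x)=\max\{1,\operatorname{dist}(x,S)\}$. Splitting the sum at $\rho=(n/M)^{1/d}$ gives
$$\sum_x\rho(x)^{-d}\le CM\log(2n/M). \tag{11}$$

Choose centers $w$ greedily, in decreasing order of $\rho$, so that the balls $B(w,\rho(w)/100)$ cover $\Omega$ and the balls of half the radius are disjoint. Each of the smaller balls contributes at least $c$ to the sum in (11). So there are at most $CM\log(2n/M)$ covering balls. It suffices to show that each contains at most $C\varepsilon^{-d/\alpha}$ of the centers $z_i$.

Fix $w$ and write $\rho=\rho(w)$. If $\rho<100$, the ball is a single point. Otherwise $B(w,\rho/2)$ misses $S$, and Theorem 3.3 gives
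$$\|\hat\beta_{B(w,\rho/4)}\|_1\le C\delta\rho^{-\gamma}. \tag{12}$$

By (10), at most $C$ centers in the ball have $R_i\ge\rho/100$. Among the others, consider those with $L\le R_i<2L$ for a dyadic $L$. Their number has two bounds.

- By (10), it is at most $C(\rho/L)^d$.
- By the maximality of $R_i$, each ball $B(z_i,R_i+1)$ carries force greater than $\tau(2L)^{-\gamma}$. These balls lie in $B(w,\rho/4)$ and have bounded overlap. By (12), their number is at most $C\varepsilon^{-1}(L/\rho)^\gamma$.

The two bounds meet at $L/\rho=\varepsilon^{1/\alpha}$, so
$$\sum_{L\text{ dyadic}}\min\{(\rho/L)^d,\ \varepsilon^{-1}(L/\rho)^\gamma\}\le C\varepsilon^{-d/\alpha}.\qquad∎$$

### A.5 Proof of Theorem 3.5

*Upper bounds.* The vector $\beta^*$ is feasible. Put $v=X(\hat\beta-\beta^*)$, and define $\rho$ as in A.4 with $S\supseteq\operatorname{supp}\beta^*$. Let $Hv(z)$ be the largest average of $|v|$ over a ball centered at $z$. The Hardy–Littlewood maximal inequality states that $\|Hv\|_2\le C\|v\|_2$.

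Fix $0<\theta<1$, and put $r=\rho(z)/4$ and $B_z=B(z,\theta r)$. We claim that
$$|v(x)-v(z)|\le C\theta^\kappa Hv(z)\qquad(x\in B_z). \tag{13}$$
If $r<1$, then $B_z=\{z\}$ and there is nothing to prove.

Otherwise apply (8) with $\beta=\beta^*$. Here $b=0$ and $V\le CHv(z)$. So $w=\phi_0v$ and $f=Kw$ satisfy
$$\|w\|_1\le Cr^dHv(z),\qquad \|f\|_1\le Cr^{-\gamma}Hv(z).$$
By (E3), the values of $\sum_{s\le r}X_sf$ at $x$ and $z$ differ by at most
$$C\|f\|_1\sum_{s\le r\text{ dyadic}}s^\gamma\min\{1,\theta r/s\}\le C\theta^\kappa Hv(z).$$
Since $q\ge d+1$, (F2) and (6) give
$$r\|\nabla w_{>r}\|_\infty\le Cr^{-d}\|w_{>r}\|_{(r)}\le CHv(z).$$
As $w=v$ on $B_z$, these two bounds prove (13).

Feasibility of $\hat\beta$ means that $-(a-\xi_x)\le v(x)\le a+\xi_x$ for all $x$. Combining this with (13),
$$|v(z)|\le C\theta^\kappa Hv(z)+\zeta(z),\qquad \zeta(z)=\max\Big\{\min_{x\in B_z}(a-\xi_x),\ \min_{x\in B_z}(a+\xi_x)\Big\}.$$
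Choose $\theta$ to be a small enough constant. The maximal inequality then gives $\|v\|_2\le2\|\zeta\|_2$.

We have $\zeta\le2a$ and $\mathbb P\{\zeta(z)>as\}\le2e^{-c_0s|B_z|/2}$ for $0\le s\le2$. Hence
$$\mathbb E\,\zeta(z)^2\le Ca^2|B_z|^{-2}\le Ca^2\rho(z)^{-2d}.$$
Since $\sum_z\rho(z)^{-2d}\le CM$, the prediction bound follows. By (E2) and Schur's test, $\|K\|_{2\to2}\le C$. Thus $\|\hat\beta-\beta^*\|_2\le C\|v\|_2$, which gives the estimation bound.

*Lower bounds.* We use Assouad's method. Let $m=\lfloor M/(2q+2)\rfloor$. Choose vectors $b_1,\dots,b_m$ with disjoint supports, each a $q$th difference of a coordinate vector along the first axis. By (E3), $\|Xb_i\|_1\le C\sum_rr^{\alpha-q}\le C$.

For $\omega\in\{0,1\}^m$, let $\beta_\omega=c_1a\sum_i\omega_ib_i$. These vectors are $M$-sparse. Changing $\omega_i$ changes the law of $Y$ by at most $c_1\|Xb_i\|_1/2$ in total variation, which is at most $1/2$ for small $c_1$.

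Under the uniform prior on $\omega$, every estimator therefore has expected squared error at least $ca^2$ on the support of each $b_i$. Summing over $i$ gives the lower bound for estimation. The lower bound for prediction follows from $\|K\|_{2\to2}\le C$. ∎

## B Proof of Theorem 5.1

*A self-similar spline.* Let
$$P(x)=-\tfrac12+x-\tfrac35x^2+\tfrac19x^3.$$
Define $\sigma$ on $(0,\infty)$ by $\sigma=P$ on $[1,2]$ and $\sigma(2x)=-\sigma(x)$. Since $P(x)+P(2x)=(x-1)^3$, the function $\sigma$ is a $C^2$ cubic spline. Its third derivative jumps only at the points $2^j$, with sign $(-1)^j$. Also $|\sigma'(x)|\le C/x$ and $|\sigma''(x)|\le C/x^2$.

The maximum of $|\sigma|$ is attained at $x_*=(9-\sqrt6)/5$. Direct evaluation gives
$$0.0301<\sigma(x_*)<0.0302,\qquad 0.0235<\sigma(2/x_*)<0.0237 .$$

*One block.* Let $I=[2^{j_0},2^{j_1}]\cap\mathbb Z$, where $j_0$ is a large absolute constant. On $I$, define
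$$u(x)=\sigma(x)-\sigma''(x)/6,\qquad g(x)=\sigma(x_*x)/\sigma(x_*),$$
and set both functions to zero elsewhere. Within distance $2$ of either endpoint of $I$, redefine $g=\operatorname{sign}(\Delta^2u)$.

On the integers, $\Delta^2$ maps $(x_+^3-x_+)/6$ to the indicator of $0$. So, away from the endpoints, $\Delta^2u$ is supported on the points $2^j$. There it has sign $(-1)^j=g(2^j)$. Consequently
$$\|g\|_\infty\le1,\qquad\langle g,\Delta^2u\rangle=\|\Delta^2u\|_1. \tag{14}$$

Let $h=\Delta^2g$. The fourth central difference of $(x-t)_+^3$ is positive for $|x-t|<2$ and zero elsewhere. At distance greater than $4$ from the endpoints, $h$ is therefore nonzero exactly at the points with $|x-2^j/x_*|<2$, where $j_0<j\le j_1$. Call these the *contact points*. At a contact point, if $j_0$ is large enough,
$$\operatorname{sign}h(x)=(-1)^j,\qquad 0.023\le(-1)^{j-1}u(x)\le0.024 .$$

Set $\delta=0.031$, so that $\|u\|_\infty\le\delta$ for large $j_0$. Define $Y=u+\delta\operatorname{sign}h$ where $h\ne0$, and $Y=0$ elsewhere. Then $\|Y-u\|_\infty\le\delta$. Moreover, $|Y|\le0.008<\delta/3$ at distance greater than $4$ from the endpoints.

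*The ring.* Let $m=\lfloor M/52\rfloor$, and let $j_1$ be the largest integer with $2^{j_1+1}\le n/(2m)$. Place $2m$ disjoint copies of $(u,g,h,Y)$ around the ring, half of them multiplied by $-1$. We keep the same names for the resulting vectors. They all have mean zero, so $K$ acts on them as $\Delta^2$.

Let $u^\circ$ equal $Y$ within distance $4$ of the block endpoints, and zero elsewhere. Then $\|Y-u^\circ\|_\infty\le\delta/3$. The vector $u^\circ$ also has mean zero, so $Ku^\circ=\Delta^2u^\circ$. This vector has at most $13$ nonzero entries per endpoint, and so at most $52m\le M$ in total. This proves the first claim.

*The solutions of (2).* For every feasible $\beta$, (14) gives
$$\|\beta\|_1\ge\langle g,\beta\rangle=\langle h,X\beta\rangle\ge\langle h,Y\rangle-\delta\|h\|_1=\langle h,u\rangle=\|Ku\|_1 .$$
The vector $Ku$ is feasible, so every solution $\hat\beta$ attains equality throughout. This forces $X\hat\beta=u$ on the support of $h$.

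Now let $\|X(\beta-\hat\beta)\|_\infty\le\delta/2$. Since $\delta/2<0.023$, the vector $X\beta$ has the sign of $u$ at every contact point. It therefore changes sign at least $2m(j_1-j_0-1)$ times around the ring.

Taking a difference on a cycle does not reduce the number of sign changes. The vector $\Delta^2X\beta$ equals $\beta$ minus a constant, so it has at most $2|\operatorname{supp}\beta|$ sign changes. Hence, for $M\le cn$,
$$|\operatorname{supp}\beta|\ge m(j_1-j_0-1)\ge cM\log(n/M).\qquad∎$$
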